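\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Tab}{\mathcal{T}}

\title{Nearly Optimal Iterative Computation of Exact Security Strategies of Gaussian Matrix Games with Growing Action Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A zero-sum matrix game grows by one action at a time, on either side, and the exact security strategies of both players are required after every step. For independent Gaussian payoffs and unit-cost real arithmetic, we determine the complexity of this problem up to logarithmic factors. We give an online algorithm that, with high probability, solves all games up to size $n\times m$ with $\widetilde O(nm+\min(n,m)^3)$ operations in total. In a square game this is $\widetilde O(n^2)$ per new action, the price of polylogarithmically many dense simplex pivots. The term $nm$ is the size of the input, and we prove that the term $\min(n,m)^3$ is necessary even when computation between arrivals is free. The algorithm rests on a stability theorem for Gaussian games: if the action sets grow by a small fraction $\delta\ge1/\min(n,m)$, then with high probability only actions whose normalized probability or slack is $\widetilde O(\delta^{1/3})$ enter or leave the supports.
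\end{abstract}

\section{Introduction}
The actions available in a conflict are seldom all known at the start. When an attacker finds a new exploit, or a defender a new countermeasure, the payoff matrix gains a column or a row, and the security strategies may have to change. Li and Langbort \cite{LL} asked how much cheaper an exact update can be than solving the new game from the beginning.

They let one player add actions, and reuse the search path of the shadow vertex method. They assume that all bases are equally likely to be shadow vertices. If Borgwardt's average-case bound \cite{Bo} also applies, this gives $O(m^{1/(n-1)-1}n^4)$ pivots for a new column of an $n\times m$ game, and each pivot rewrites a table with about $n(m+n)$ entries. They leave growth on both sides as future work.

This paper counts all arithmetic operations, lets both action sets grow, and takes the payoffs to be independent Gaussians. Write $k=\min(n,m)$. We show that, with high probability, the whole sequence of exact equilibria can be computed online with $\widetilde O(nm+k^3)$ operations, where $\widetilde O$ hides powers of the logarithm of the final number of actions (Theorem \ref{thm:upper}). We also show that this is optimal up to those factors (Theorem \ref{thm:lower}). In the setting of \cite{LL}, with $m\ge n$, the amortized cost of a new column is $\widetilde O(n+n^3/m)$.

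Earlier dynamic algorithms based on multiplicative weights \cite{BL,BKS} maintain an $\varepsilon$-approximate solution at a cost polynomial in $1/\varepsilon$. For exact solutions, the best published bounds that we know come from calling a static solver at each of the $\widetilde\Theta(k)$ changes of equilibrium. One call costs $\widetilde O(nm+k^{2.5})$ \cite{Tall,Dense}, or about one matrix multiplication in the square case \cite{CLS,vdB,JSWZ}. The totals are $\widetilde O(nmk+k^{3.5})$ and about $n^{1+\omega}$. The latter is $n^{3.25}$ even with the recently announced bound $\omega\le9/4$ on the matrix multiplication exponent \cite{OAI}. Our algorithm does not use fast matrix multiplication, and the lower bound shows that it could not help by more than logarithmic factors.

The value, supports and weights of a single random game are studied in \cite{BE,Jo,CM,Zh}. We need to compare two nested games, action by action. We give each action a margin, which measures how far it is from entering or leaving the support. After growth by a small fraction $\delta\ge1/k$, every action with margin above $\widetilde O(\delta^{1/3})$ keeps its status (Theorem \ref{thm:stable}). Only $\widetilde O(k\delta^{1/3})$ actions remain in doubt. Gaussian elimination on them costs $\widetilde O(k^3\delta)$ and has to be repeated about $1/\delta$ times, so every scale $\delta$ costs $\widetilde O(k^3)$. The algorithm keeps one reduced simplex table for each dyadic scale.

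Several ingredients have precedents. Removing variables whose status is predictable is known as preprocessing or screening \cite{PK,EVR}. Nested deletion and contraction were used by Eppstein for offline spanning tree problems \cite{Ep}, and multilevel lazy updates appear in \cite{JSWZ}. A cubic relation between cost and distance was observed by Aldous and Percus in random matching and tour problems \cite{AP}. Integral formulas for equilibria of random games were used by McLennan \cite{Mc}. The lower bound adapts the parameter counting used for matrix--vector products with preconditioning \cite{Wi}.

Section \ref{sec:model} gives the model. Section \ref{sec:one} describes one Gaussian game, and Section \ref{sec:two} compares two. Section \ref{sec:alg} presents the algorithm and its cost, Section \ref{sec:lower} proves the lower bound, and Section \ref{sec:end} lists what remains open.

\section{Matrix Games with Growing Action Sets on Both Sides}\label{sec:model}
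We write $\|\cdot\|$ for the Euclidean or operator norm, $\one$ for the all-ones vector, and $\varphi,\Phi$ for the standard normal density and distribution function. Player 1 chooses a row and maximizes, and player 2 chooses a column and minimizes. The following assumption holds throughout.

\begin{assumption}\label{as}
The payoffs $G_{ij}$, $i,j\ge1$, are independent standard Gaussians. The $n\times m$ game is the upper left $n\times m$ corner of this array.
\end{assumption}

Let $x,y$ be the security strategies of the $n\times m$ game, padded with zeros, and let $v$ be its value. The slacks of column $j$ and row $i$ are
\[
w_j=\sum_iG_{ij}x_i-v,\qquad r_i=v-\sum_jG_{ij}y_j .
\]
Almost surely $x$ and $y$ are unique, their supports $S$ and $T$ have the same size $\kappa$, and the slack of an action of the game is zero in the support and positive outside it \cite[Proposition 2.1]{CM}. Actions in the supports are called \emph{played}. With $k=\min(n,m)$, the \emph{margins} of row $i$ and column $j$ are
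\[
\mu_i=kx_i+\sqrt k\,r_i,\qquad \mu_j=ky_j+\sqrt k\,w_j .
\]
Slacks and margins are also defined for actions that have not yet arrived, and these may be negative. As in \cite{LL}, a new action changes the equilibrium exactly when its margin is negative. By uniqueness it is then played.

A \emph{schedule} starts from the $1\times1$ game and adds one row or one column at each step. After each step an algorithm must write out the new value and the nonzero probabilities of both players, or report that they are unchanged. It works with real numbers. Receiving a payoff, reading or writing a number, a comparison, and each of $+,-,\times,\div,\sqrt{\ }$ count as one operation.

All games have at most $N$ actions in total, where $N$ is large and known. Put $L=\ln N$. We write $f\lesssim g$ if $f\le L^Cg$ for an absolute constant $C$, and $f\approx g$ if $f\lesssim g\lesssim f$. An event holds \emph{with overwhelming probability} (w.o.p.) if, for every $A$, it fails with probability $O(N^{-A})$, uniformly in the other parameters. We freely intersect $N^{O(1)}$ such events. The symmetry $G\mapsto-G^T$ exchanges the players.

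\section{Security Strategies of a Gaussian Game}\label{sec:one}
\subsection{The payoff matrix given the equilibrium}
Let $G$ be the $n\times m$ game and $G'$ a game containing it. Let $E=(x,y,v,w,r)$ consist of the equilibrium of $G$ and the slacks of all actions of $G'$. Put $\hat x=x/\|x\|$ and $P_x=I-\hat x\hat x^T$, and define $\hat y,P_y$ likewise. The quantities
\[
\xi=G'^T\hat x=\frac{w+v\one}{\|x\|},\qquad \zeta=G'\hat y=\frac{v\one-r}{\|y\|},\qquad c=\hat x^TG'\hat y=\frac{v}{\|x\|\|y\|}
\]
are determined by $E$. We have $G'=G_E+P_xG'P_y$, where $G_E=\hat x\xi^T+\zeta\hat y^T-c\hat x\hat y^T$. The \emph{planted law} $Q_E$ is the law of
\begin{equation}\label{eq:plant}
G_E+P_xWP_y,
\end{equation}
where $W$ has independent standard Gaussian entries.

For $J\subseteq T$, let $V_J$ be the space of vectors supported on $J$ and orthogonal to $y$ and $\one$. An orthogonal map $O$ that is the identity on $V_J^\perp$ fixes $y$, $\one$ and $w$. Hence
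\begin{equation}\label{eq:rot}
G'\mapsto G'O^T\quad\text{preserves }Q_E .
\end{equation}
The same holds for rows. We write $U$ for a $\kappa\times(\kappa-1)$ matrix whose columns form an orthonormal basis of $\one^\perp$.

\begin{lemma}\label{lem:plant}
Every event $\mathcal A$ satisfies $P(\mathcal A\mid E)\le2N\,Q_E(\mathcal A)^{1/2}$. If $G'=G$, then on the event that the supports are $S,T$, the vector $(\hat x_S,\hat y_T,c,w_{T^c}/\|x\|,r_{S^c}/\|y\|)$ has density
\begin{equation}\label{eq:dens}
(\kappa-1)!\,\Lambda\,(2\pi)^{-(n+m-1)/2}\exp\bigl(-(\|\xi\|^2+\|\zeta\|^2-c^2)/2\bigr),\qquad 1\le\Lambda\le1+\kappa^2v^2,
\end{equation}
on its range, with respect to surface measure on the two spheres and Lebesgue measure.
\end{lemma}
\begin{proof}
Fix $S,T$. Probability vectors $x,y$ with these supports form the equilibrium when
\[
F(x,y)=(U^TG_{ST}^Tx_S,\ U^TG_{ST}y_T)
\]
vanishes and the remaining slacks in $G$ are positive. The Jacobian of $F$ on the product of the two simplices is $\Delta^2$, where $\Delta=\det(U^TG_{ST}U)$. Apply the Kac--Rice formula \cite[Chapter 6]{AW}. Since $F$ is linear in $G$, this is just the coarea formula. Then disintegrate over $c$ and the remaining slacks. The joint law of $(E,G')$ is obtained as follows: integrate over $x,y$, use the Gaussian density of $(F,c,\xi_{T^c},\zeta_{S^c})$ at $F=0$, draw $G'$ from the Gaussian law conditioned on these linear statistics, and weight by $\Delta^2$. The conditioned Gaussian law is $Q_E$. Thus the law of $G'$ given $E$ has density $\Delta^2/\Ex_{Q_E}\Delta^2$ with respect to $Q_E$.

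If $\kappa=1$, then $\Delta=1$ and we take $\Lambda=1$. Otherwise let the columns of $X,Y$ be orthonormal bases of $x_S^\perp,y_T^\perp$. The matrix $G_{ST}-v\one\one^T$ has left null vector $x_S$ and right null vector $y_T$. Under $Q_E$ we therefore have
\begin{equation}\label{eq:fact}
U^TG_{ST}U=(U^TX)\,\bigl[X^T(W_{ST}-v\one\one^T)Y\bigr]\,(Y^TU).
\end{equation}
The singular values of $U^TX$ are $1$, except for one equal to $c_x=\one^T\hat x/\sqrt\kappa\ge\kappa^{-1/2}$. Define $c_y$ likewise. Up to rotations, the middle factor is a standard Gaussian matrix with a number $t$, $|t|\le\kappa|v|$, added to its first entry. Its absolute determinant has the law of $|Z+tu_1|\prod_{j=2}^{\kappa-1}\chi_j$. Here $Z$ is standard Gaussian, $u$ is the uniformly distributed unit normal to the last $\kappa-2$ rows, $\chi_j$ is a chi variable with $j$ degrees of freedom, and all are independent. With $\Lambda=1+t^2/(\kappa-1)$ we get
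\[
\Ex_{Q_E}\Delta^2=c_x^2c_y^2(\kappa-1)!\,\Lambda,\qquad
\frac{\Ex_{Q_E}\Delta^4}{(\Ex_{Q_E}\Delta^2)^2}\le3\prod_{j=2}^{\kappa-1}\frac{j+2}{j}\le3\kappa^2 .
\]
The Cauchy--Schwarz inequality gives the first claim.

Let $G'=G$. For fixed $x,y$, the vector $(P_y\xi,P_x\zeta,c)$ is standard Gaussian in dimension $n+m-1$, and its squared norm is $\|\xi\|^2+\|\zeta\|^2-c^2$. The linear map from it to $(F,c,\xi_{T^c},\zeta_{S^c})$ has absolute determinant $(\|x\|\|y\|)^{\kappa-1}c_xc_y$. Radial projection gives $dx\,dy=(\|x\|\|y\|)^{\kappa-1}(c_xc_y)^{-1}d\hat x\,d\hat y$. Passing from $\xi_{T^c},\zeta_{S^c}$ to the normalized slacks has absolute Jacobian one. These factors combine to (\ref{eq:dens}).
\end{proof}

\subsection{The distribution of the margins}
Take $G'=G$. Given $G$, draw $\Gamma$ from the Gamma distribution with shape $\kappa$ and scale $1$. Define $\rho_1,\rho_2>0$ by $\rho_1\rho_2=\Gamma$ and $\rho_2-\rho_1=c$, and put
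\[
h=\Bigl(\frac r{\|y\|}-\rho_1\hat x,\ \frac w{\|x\|}-\rho_2\hat y\Bigr)\in\R^{n+m},\qquad \beta=\frac v{\|y\|},\qquad \alpha=-\frac v{\|x\|}.
\]
The negative coordinates of $h$ correspond to the played actions, and $h$ determines $E$ and $\Gamma$. Let $\tilde\alpha,\tilde\beta$ be $\alpha,\beta$ rounded toward zero to multiples of $N^{-3}$. The next lemma is a finite-size form of the Gaussian description of optimal strategies in \cite{BE,Zh}.

\begin{lemma}\label{lem:gauss}
Suppose that a property of $(h,\alpha_0,\beta_0)$ holds w.o.p., uniformly in the constants $\alpha_0,\beta_0$, when $h$ is Gaussian with mean $(\beta_0\one,\alpha_0\one)$ and identity covariance. Then it holds w.o.p.\ for the triple $(h,\tilde\alpha,\tilde\beta)$ defined above.
\end{lemma}
\begin{proof}
We have $h-(\beta\one,\alpha\one)=(-\zeta-\rho_1\hat x,\ \xi-\rho_2\hat y)$, whose squared norm is $\|\xi\|^2+\|\zeta\|^2-c^2+2\Gamma$. Also $dc\,d\Gamma=(\rho_1+\rho_2)\,d\rho_1d\rho_2$, and polar coordinates for $h_S,h_T$ have volume element $\Gamma^{\kappa-1}d\rho_1d\rho_2\,d\hat x\,d\hat y$. Multiplying (\ref{eq:dens}) by $\Gamma^{\kappa-1}e^{-\Gamma}/(\kappa-1)!$ shows that the density of $h$ is at most
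\[
\Lambda(\rho_1+\rho_2)(2\pi)^{-(n+m-1)/2}\exp\bigl(-\|h-(\beta\one,\alpha\one)\|^2/2\bigr).
\]
W.o.p.\ $\|G\|\le N$ and $\Gamma\le N^2$. Then $|v|,|\alpha|,|\beta|,\rho_1,\rho_2$ and $\|h-(\beta\one,\alpha\one)\|$ are at most $2N$, and rounding changes the exponential by a bounded factor. Fix one of the $N^{O(1)}$ possible values of $(\tilde\alpha,\tilde\beta)$. Where it occurs, the density of $h$ is at most $N^{O(1)}$ times the corresponding Gaussian density. Summing over these values proves the claim.
\end{proof}

\begin{lemma}\label{lem:reg}
There is an absolute constant $C_0\ge1$ such that, if $k\ge L^{10}$, the following hold w.o.p.
\begin{enumerate}
\item[(a)] $0.4k\le\kappa\le k$, $\|x\|_\infty+\|y\|_\infty\lesssim1/k$, $\|x\|\approx\|y\|\approx k^{-1/2}$, and $|v|\lesssim k^{-1/2}$.
\item[(b)] Every interval of length $\theta$ contains the margins of $\lesssim k\theta+1$ played actions. For all $0<\theta\le L^{-C_0}$, there are $\lesssim k\theta+1$ actions of $G$ with margin at most $\theta$.
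\item[(c)] If $n\le1.1m$ and $L^{C_0}/k\le\theta\le1$, then $\gtrsim k\theta$ played columns and $\gtrsim k\theta$ unplayed columns of $G$ have margin at most $\theta$.
\item[(d)] Given $G$, a future column has negative margin with probability at least $\kappa/(2m)$, and margin at most $1/L$ with probability at most $2k/m$. The same holds for rows with $n$ in place of $m$.
\end{enumerate}
\end{lemma}
\begin{proof}
By symmetry we may assume $n\le1.1m$, so that $n\le1.1k$. By Lemma \ref{lem:gauss}, we may assume that each row coordinate of $h$ is within $L$ of $\tilde\beta$ and each column coordinate is within $L$ of $\tilde\alpha$. We may also assume that, in each of the two blocks, the number of coordinates in any interval differs from its Gaussian expectation $M$ by at most $M/L+L^4$. For Gaussian vectors this follows from Bernstein's inequality and a union bound over quantiles.

Each block has $\kappa$ negative coordinates, and $\tilde\alpha\tilde\beta\le0$. Hence $\kappa\ge0.49k$, and
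\begin{equation}\label{eq:kappa}
m\Phi(-\tilde\alpha)=(1+o(1))\kappa,\qquad n\Phi(-\tilde\beta)=(1+o(1))\kappa .
\end{equation}
It follows that $\tilde\alpha\le\sqrt{2L}$ and $\tilde\beta\le1$. If $\tilde\alpha<0$, then $\tilde\beta\ge0$ and $\kappa\le0.51n\le0.57m$. So in all cases $\tilde\alpha\ge-1$. In this range $\varphi(\tilde\alpha)/\Phi(-\tilde\alpha)$ lies between a positive constant and $O(\sqrt L)$. The column intensity $m\varphi(t-\tilde\alpha)$ is therefore $O(k\sqrt L)$ for $t\le1/L$, and $\Omega(k)$ for $|t|\le1/L$. The row intensity is at most $n$ everywhere.

The negative column coordinates are at least $-L-1$, and $\gtrsim k$ of them lie in $[-1/L,-1/(2L)]$. Thus $\rho_2=\|h_T\|\approx\sqrt k$. W.o.p.\ $\kappa/2\le\Gamma\le2\kappa$, so $\rho_1\approx\sqrt k$ too. If $\tilde\beta<-2L$, then $\rho_1\ge\sqrt n|\tilde\beta|/2$. Hence $|\tilde\beta|\lesssim1$ in all cases, and $\|\hat x\|_\infty+\|\hat y\|_\infty\lesssim k^{-1/2}$. The inequalities $\kappa^{-1/2}\le\|x\|=1/\one^T\hat x\le\|\hat x\|_\infty$, and their analogues for $y$, now give (a).

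It follows that $\mu_a\approx|h_a|$ for every action $a$ of $G$, so the intensity bounds give (b) and (c). The margin of a future column is $\sqrt k\|x\|\ge1$ times a Gaussian with mean $\alpha$ and variance one, and similarly for a row. So (d) follows from (\ref{eq:kappa}), the upper bound on the column intensity, and $2k/n\ge1$.
\end{proof}

\section{Actions with Unchanging Status}\label{sec:two}
In this section $G$ is the $n\times m$ game and $G'$ is the $n'\times m'$ game, where
\begin{equation}\label{eq:delta}
n\le n'\le(1+\delta)n,\qquad m\le m'\le(1+\delta)m,\qquad 1/k\le\delta\le L^{-C_1}.
\end{equation}
The absolute constant $C_1$ is enlarged finitely many times below, and no constant hidden in $\lesssim$ depends on it. Put $\eta=\delta^{1/3}$. Primes refer to the equilibrium of $G'$. The conclusions are symmetric in the players, so in the proofs we take $k=n\le m$. We first count the changes of status, then bound the Euclidean movement of the strategies, and finally control each action.

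\begin{lemma}\label{lem:flip}
W.o.p.\ $|v'-v|\lesssim\delta/\sqrt k$ and $|S\triangle S'|+|T\triangle T'|\lesssim k\eta$.
\end{lemma}
\begin{proof}
The definition of the slacks gives
\[
v-v'=y^Tw'+x'^Tr,\qquad v'-v=y'^Tw+x^Tr'.
\]
A summand on the right can be negative only for a new action with $w_j<0$ or $r_i<0$. Given $G$, the slacks of the new actions are independent Gaussians. By Lemma \ref{lem:reg}(a,d), w.o.p.\ $\lesssim k\delta$ of them are negative, and each has size $\lesssim k^{-1/2}$. Since $\|x'\|_\infty+\|y'\|_\infty\lesssim1/k$, the negative summands have total size $\lesssim\delta/\sqrt k$. This bounds $|v'-v|$. Adding the two identities shows that the positive summands obey the same bound.

An old action $a$ that changes status contributes at least $\mu_a\mu_a'/(3k^{3/2})$. So the sum of $\mu_a\mu_a'$ over these actions is $\lesssim k\delta$. By Lemma \ref{lem:reg}(b), $\lesssim k\eta$ of them have $\min(\mu_a,\mu_a')\le\eta$. The others number $\lesssim k\delta/\eta^2=k\eta$.

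There are at most $k\delta$ new rows. Given its size, $T'$ is a uniformly random set of columns, so w.o.p.\ it contains $\lesssim k\delta$ new ones.
\end{proof}

The next lemma says that independent Gaussian points do not accumulate along a line without crossing it.

\begin{lemma}\label{lem:edge}
Let $f_j$ be at most $N$ distinct numbers, let $Z_j$ be independent standard Gaussians, and let $M\ge L^2$. With probability at least $1-e^{-M/40}$, there is no affine function $\psi$ such that $Z_j\ge\psi(f_j)$ for all $j$ and $Z_j\le\psi(f_j)+1/L$ for at least $M$ indices.
\end{lemma}
\begin{proof}
Suppose that $\psi$ exists. Raise its graph until it meets a vertex of the lower convex hull of the points $(f_j,Z_j)$. On each side of that vertex, the line through the adjacent hull edge lies on or above the raised graph. So some line through two of the points has no point below it, and has at least $(M-1)/2$ points within height $1/L$ above it.

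Fix the two points, in at most $N^2$ ways, and condition on them. For another index $j$, let $t_j$ be the height of the line at $f_j$. Call $j$ close if $t_j\le Z_j\le t_j+1/L$ and $|Z_j|\le L$. Since $\varphi(z-1/L)\ge e^{-2}\varphi(z)$ for $|z|\le L$, we have $P(Z_j<t_j)\ge e^{-2}P(j\text{ is close})$. Therefore
\[
\Ex\prod_j1_{\{Z_j\ge t_j\}}\bigl(1+e^{-2}1_{\{j\text{ is close}\}}\bigr)\le1 .
\]
The probability that no point is below the line and at least $M/4$ indices are close is thus at most $(1+e^{-2})^{-M/4}$. Unconditionally, the probability that at least $M/5$ of the $|Z_j|$ exceed $L$ is at most $(2Ne^{-L^2/2})^{M/5}\le e^{-M}$. Since $(M-1)/2-2-M/5\ge M/4$, the total probability is at most $N^2(1+e^{-2})^{-M/4}+e^{-M}\le e^{-M/40}$.
\end{proof}

\begin{lemma}\label{lem:l2}
W.o.p.\ $\|x'-x\|+\|y'-y\|\lesssim\eta/\sqrt k$.
\end{lemma}
\begin{proof}
Let the integer $d$, with $1\le d\lesssim k\eta$, be the bound on changes of status in Lemma \ref{lem:flip}. Put $M=\lceil L^2d\rceil$. For large $C_1$ we have $M\le k/100$. By Lemma \ref{lem:reg}(c) there is a deterministic $\theta\lesssim\eta$ such that, w.o.p., at least $M+d$ played and $M+d$ unplayed columns of $G'$ have $\mu_j'\le\theta$.

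A \emph{candidate} is any pair of sets $S',T'$ of equal size with $|S\triangle S'|+|T\triangle T'|\le d$. There are at most $e^{2Ld}$ candidates. In this proof, $x',y',v'$ denote the solution of a candidate's equations: $x',y'$ vanish outside $S',T'$ and sum to one, $G'^Tx'=v'\one$ on $T'$, and $G'y'=v'\one$ on $S'$. This solution is almost surely unique, also under $Q_E$, which is equivalent to the true conditional law. Put $w'=G'^Tx'-v'\one$. Call the candidate \emph{admissible} if
\begin{itemize}
\item $w'\ge0$, and $w_j'\le\theta/\sqrt k$ for at least $M$ columns outside $T\cup T'$;
\item $y'\ge0$, and $y_j'\le\theta/k$ for at least $M$ columns in $T\cap T'$.
\end{itemize}
W.o.p.\ the true supports form an admissible candidate. Fix $E$ satisfying Lemma \ref{lem:reg}, and fix a candidate. We show that, except with $Q_E$-probability $e^{-\Omega(M)}$, admissibility implies the stated bound. A union bound and Lemma \ref{lem:plant} then complete the proof.

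\emph{Player 1.} Let $p=x'-x$ and $s=\|P_xp\|=\|P_xx'\|$. Condition on the columns of $W$ in $T\cup T'$, which determine $x'$ and $v'$. By (\ref{eq:plant}),
\[
w_j'=b_0+b_1w_j+sZ_j\qquad(j\notin T\cup T'),
\]
where $b_0,b_1$ do not depend on $j$ and the $Z_j$ are independent standard Gaussians. These $w_j$ are almost surely distinct. Outside the exceptional event of Lemma \ref{lem:edge}, admissibility forces $s\le L\theta/\sqrt k$. Since $\one^Tp=0$, we have
\begin{equation}\label{eq:radial}
|\hat x^Tp|=\|x\|\,|\one^TP_xp|\le\sqrt{2k}\,\|x\|\,s\lesssim s .
\end{equation}
Hence $\|p\|\lesssim\eta/\sqrt k$.

\emph{Player 2.} Let $q=y'-y$ and $J=T\cap T'$. Let $u$ be the projection of $q$, or equivalently of $y'$, onto $V_J$. The map in (\ref{eq:rot}) sends $y'$ to $Oy'$, so the law of $u$ is rotation invariant in $V_J$. After enlarging the probability space, we can write $u$ as a random multiple $s\ge0$ of the projection onto $V_J$ of a standard Gaussian vector $Z\in\R^J$. Then
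\[
y_j'=b_0+b_1y_j+sZ_j\qquad(j\in J)
\]
for some $b_0,b_1$. The numbers $b_0,b_1,s$ may depend on $Z$, which Lemma \ref{lem:edge} permits. Outside its exceptional event, admissibility forces $s\le L\theta/k$. Also $\|Z\|\le2\sqrt k$ except with probability $e^{-\Omega(k)}$. Thus $\|u\|\lesssim\eta/\sqrt k$.

It remains to bound $q$ in terms of $u$. Let $\mathcal F$ be spanned by the indicator vector of $J$ and the coordinate vectors of $T\triangle T'$. Then $q-u\in\R y+\mathcal F$. So $P_yq=u+f$, where $f$ lies in the fixed space $P_y\mathcal F$ of dimension at most $d+1$.

Let $\Pi$ project onto the vectors supported on $S\cap S'$ and orthogonal to $x$ and $\one$. Its rank is between $k/3$ and $k$. Both $G'q$ and $\zeta$ are constant on $S\cap S'$, so $\Pi G'q=0$ and $\Pi G_E=0$. By (\ref{eq:plant}),
\[
\Pi Wf=-\Pi Wu .
\]
The singular values of an $i\times j$ standard Gaussian matrix, $i\ge j$, are within $\sqrt j+t$ of $\sqrt i$, except with probability $2e^{-t^2/2}$ \cite{DS}. So, except with probability $e^{-\Omega(k)}$, the map $\Pi W$ has norm at most $3\sqrt k$ on $V_J$ and least singular value at least $\sqrt k/3$ on $P_y\mathcal F$. Then $\|P_yq\|\le10\|u\|$. Finally, $\one^Tq=0$ and $P_yq$ has at most $2k$ nonzero entries. The argument of (\ref{eq:radial}) gives $\|q\|\lesssim\|P_yq\|$.
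\end{proof}

\begin{theorem}\label{thm:stable}
There are absolute constants $C_1,C_2$ such that, under Assumption \ref{as} and (\ref{eq:delta}), the following holds w.o.p. Every action of $G'$ whose margin with respect to $G$ exceeds $L^{C_2}\delta^{1/3}$ is played in $G'$ if and only if it is played in $G$.
\end{theorem}
\begin{proof}
\emph{Unplayed actions.} Fix a column $g$ of $G'$. Delete it from $G'$, and from $G$ if it occurs there. Let $(x^\circ,v^\circ)$ and $(x^\bullet,v^\bullet)$ be player 1's strategy and the value in the smaller and the larger reduced game. They are independent of $g$. Lemmas \ref{lem:flip} and \ref{lem:l2}, with $2\delta$ in place of $\delta$, give w.o.p.
\[
|g^T(x^\bullet-x^\circ)|+|v^\bullet-v^\circ|\lesssim\eta/\sqrt k .
\]
If $g$ is not played in $G$, then $(x^\circ,v^\circ)=(x,v)$. If also its margin exceeds $L^{C_2}\eta$ and $C_2$ is large, then $g^Tx^\bullet>v^\bullet$. The equilibrium of the larger reduced game is then the equilibrium of $G'$, and $g$ is not played. Rows are treated in the same way.

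\emph{Played actions.} Choose a deterministic $R\lesssim\eta/\sqrt k$ such that w.o.p.\ $\|x'-x\|<R$ and $\|y'-y\|<R$. Fix $E$ satisfying Lemma \ref{lem:reg}, and work under $Q_E$. Let $\tau=L^{C_3}R/\sqrt k$, with $C_3$ chosen below. Put $I=\{i:x_i>\tau\}$ and $J=\{j:y_j>\tau\}$. For any $C_3$, Lemma \ref{lem:reg}(a,b) gives $|I|,|J|\ge0.35k$ once $C_1$ is large. We drop the sign constraints on $I$ and $J$, and set
\begin{align*}
\mathcal X&=\{p:\ \one^Tp=1,\ \|p-x\|\le R,\ p_i\ge0\text{ for }i\notin I\},\\
\mathcal Y&=\{q:\ \one^Tq=1,\ \|q-y\|\le R,\ q_j\ge0\text{ for }j\notin J\}.
\end{align*}
The saddle points of $p^TG'q$ on $\mathcal X\times\mathcal Y$ form a nonempty compact convex set. Let $(x^*,y^*)$ be the one nearest to $(x,y)$.

The rotations $O$ of $V_J$ preserve $\mathcal Y$, and the map in (\ref{eq:rot}) sends $y^*$ to $Oy^*$. So the projection of $y^*-y$ onto $V_J$ has a rotation invariant law. Its norm is at most $R$, and $\dim V_J\ge k/3$. Hence w.o.p.\ all its entries are $\lesssim R/\sqrt k$.

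The rest of $(y^*-y)_J$ has norm at most $R$. It lies in the span of the orthogonal vectors $\one_J$ and $y_J-\bar y\one_J$, where $\bar y$ is the mean of $y_J$. The second vector has entries of size $\lesssim1/k$. By Lemma \ref{lem:reg}(b), at least $k/4$ of them have size $\gtrsim1/k$. After normalization, both vectors therefore have entries $\lesssim k^{-1/2}$.

Together these bounds give $\|(y^*-y)_J\|_\infty\le L^{C}R/\sqrt k$, with $C$ independent of $C_3$. The same holds for $(x^*-x)_I$. Take $C_3=C$. Then $x_I^*>0$ and $y_J^*>0$ w.o.p.\ under $Q_E$, and by Lemma \ref{lem:plant} also under the true law.

Now $(x^*,y^*)$ and $(x',y')$ are both saddle points on the nonnegative parts $\mathcal X_+\times\mathcal Y_+$. Saddle points are interchangeable, so $y'$ minimizes $x^{*T}G'q$ over $\mathcal Y_+$, with value $v'$. Since $\|y'-y\|<R$, it is a local minimizer over the whole simplex, and hence a global one. So $x^*$ is a security strategy of $G'$, and $x^*=x'$. Likewise $y^*=y'$. Every played action with margin above $k\tau\lesssim\eta$ thus remains played.
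\end{proof}

\section{Iterative Nested Table Method}\label{sec:alg}
\subsection{Reduced tables}
Each action $a$ has a primal variable $z_a$ and a dual variable $\pi_a$. These are $(x_i,r_i)$ for a row and $(w_j,y_j)$ for a column. We now regard them as unknowns in the primal and dual equations
\[
w=G^Tx-v\one,\quad \one^Tx=1,\qquad\text{and}\qquad r=u\one-Gy,\quad \one^Ty=1 .
\]
Supports $S,T$ define the \emph{basis} $B=S\cup T^c$. Solving the primal equations for $z_B$ and $v$ gives the simplex table
\begin{equation}\label{eq:primal}
z_B=\bar z_B+Dz_{B^c},\qquad v=\bar v-\bar\pi_{B^c}^Tz_{B^c}.
\end{equation}
Since $z^T\pi=u-v$, the same table describes the dual solutions:
\begin{equation}\label{eq:dual}
\pi_{B^c}=\bar\pi_{B^c}-D^T\pi_B,\qquad u=\bar v+\bar z_B^T\pi_B .
\end{equation}
A basis extends to a larger game by keeping $S$ and $T$. Its table then gains rows and columns, and the old entries do not change.

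For a set $K$ of actions, the \emph{reduced table} $\Tab(K,B)$ is obtained by deleting the rows and columns of actions outside $K$. It parametrizes $(z_K,v)$ on the set of primal solutions whose nonbasic variables outside $K$ vanish. If the bases $B,B'$ agree outside $K$, this set is the same for both. Gaussian elimination then turns $\Tab(K,B)$ into $\Tab(K,B')$ in $O(|K|^3)$ operations.

We use two classical algorithms. The first is the path-following method with rank-one updates of Kojima, Mizuno and Yoshise \cite{KMY}. Let $M$ be a skew-symmetric $d\times d$ matrix. Suppose we are given $\lambda>0$ with $\sigma=b+M\lambda>0$ and all products $\lambda_a\sigma_a$ equal to $\nu_0$. For $\varepsilon<\nu_0/2$, the method uses $O(d^3\log(\nu_0/\varepsilon))$ operations to find $\lambda>0$ with $\sigma=b+M\lambda>0$ whose products have mean $\nu\le\varepsilon$ and are all at least $\nu/2$.

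The second is the ellipsoid method \cite[Section 2.2]{Bu}. It maximizes a concave function with values in $[-L,L]$ over the simplex of $\R^n$ to accuracy $\varepsilon$ in $O(n^2\log(nL/\varepsilon))$ steps. Each step needs one value, one supergradient and $O(n^2)$ further operations.

\begin{lemma}\label{lem:solve}
W.o.p.\ the following hold for all games with at most $N$ actions.
\begin{enumerate}
\item[(a)] Let $B$ be the optimal basis of a smaller game, and suppose that the current optimal basis agrees with $B$ outside $K$. From $\Tab(K,B)$ one can compute the current value and the equilibrium values of $z_K,\pi_K$ with $\lesssim|K|^3$ operations.
\item[(b)] If $k\lesssim1$, the current equilibrium can be computed with $\lesssim n+m$ operations.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\gamma=e^{-L^3}$. W.o.p.\ all payoffs are at most $L$ in size. By Lemma \ref{lem:gauss}, w.o.p.\ all $|h_a|\ge e^{-L^2}$. Since $\rho_1,\rho_2\le2N$ and $\|x\|,\|y\|\ge N^{-1/2}$, every nonzero equilibrium value of $z_a$ or $\pi_a$ lies in $[\gamma,1/\gamma]$.

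Under $Q_E$, w.o.p.\ each row of the middle factor of (\ref{eq:fact}) is at distance at least $e^{-L^2}$ from the span of the others. So the inverse of that factor has norm at most $Ne^{L^2}$. The entries of the table (\ref{eq:primal}) of the optimal basis, in this game or a larger one, have size at most $N^{O(1)}(1+\|(U^TG_{ST}U)^{-1}\|)$. By Lemma \ref{lem:plant}, w.o.p.\ they are at most $1/\gamma$ in size.

(a) Let $d=|K|$, $\lambda=(z_{K\setminus B},\pi_{K\cap B})$ and $\sigma=(\pi_{K\setminus B},z_{K\cap B})$. The reduced forms of (\ref{eq:primal}) and (\ref{eq:dual}) read $\sigma=b+M\lambda$ with $M$ skew-symmetric. The equilibrium gives a nonnegative, strictly complementary solution $(\lambda^*,\sigma^*)$. Put $t_1=1/\gamma$, $t_2=(d+1)/\gamma^2$ and $f=t_2\one-b-t_1M\one\ge0$. Add an artificial variable:
\[
\sigma=b+M\lambda+f\lambda_0,\qquad \sigma_0=t_1t_2+f^T(t_1\one-\lambda).
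\]
This system is skew-symmetric. At $\lambda=t_1\one$, $\lambda_0=1$, all products equal $t_1t_2$. The solution $(\lambda^*,\sigma^*)$ extends with $\lambda_0^*=0$ and $\sigma_0^*>0$.

Follow the path until $\nu<\gamma^2/(2(d+1)^2)$, which takes $O(d^3L^3)$ operations. By skew-symmetry, $\sum_a(\lambda_a\sigma_a^*+\sigma_a\lambda_a^*)=(d+1)\nu$. If $\sigma_a^*>0$, it follows that
\[
\lambda_a\le\frac{(d+1)\nu}{\gamma}<\frac{\gamma}{2(d+1)}\le\sigma_a .
\]
If $\lambda_a^*>0$, then $\sigma_a<\lambda_a$ in the same way. This identifies the optimal basis, and Gaussian elimination gives the exact values.

(b) Say $n\le m$. Maximize $\min_j(G^Tx)_j$ by the ellipsoid method to accuracy $\gamma^3/4$. This gives a primal solution $\tilde z\ge0$. In the table (\ref{eq:primal}) of the optimal basis $B$, the equation for $v$ gives $\|\tilde z_{B^c}\|_1\le\gamma^2/4$. Hence $\|\tilde z_B-\bar z_B\|_\infty\le\gamma/4$, and $B=\{a:\tilde z_a>\gamma/2\}$. The equilibrium is then found from two linear systems of size at most $k+1$.
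\end{proof}

\subsection{Update step and computational complexity}
Let $\delta_\ell=2^{-\ell}\delta_0$ and $\theta_\ell=L^{C_2}\delta_\ell^{1/3}$, where $\delta_0=L^{-C}$ is chosen so that $\delta_0\le L^{-C_1}$ and $\theta_0\le L^{-C_0}$. (The algorithm needs these parameters, and $\gamma$, only up to constant factors.) While $k<4/\delta_0$, it computes the margin of each new action and applies Lemma \ref{lem:solve}(b) if the margin is negative. When $k$ reaches $4/\delta_0$, it resets level $0$ as described below.

From then on it works in \emph{phases}. A phase has levels $\ell=0,\dots,H$. Level $\ell$ has a reference game of size $n_\ell\times m_\ell$ with optimal basis $B_\ell$, and a set $K_\ell$ of actions, where $K_0\supseteq\dots\supseteq K_H$. It stores the table $\Tab_\ell=\Tab(K_\ell,B_{\ell+1})$, with $B_{H+1}=B_H$. The reference equilibrium of level $0$ and the current equilibrium values of $z,\pi$ on $K_0$ are stored too.

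\begin{algorithm}[Reset of level $\ell$]\label{alg:reset}\hfill
\begin{enumerate}
\item Suppose $\ell=0$. Start a new phase, and let $H$ be the largest integer with $\delta_H\ge4/k$. Compute all margins. Let $K_0$ consist of the played actions and those with margin at most $\theta_0$. Compute $\Tab_0$, for the current optimal basis, from the subgame on $K_0$.
\item Suppose $\ell\ge1$. Transform $\Tab_{\ell-1}$ to the current optimal basis.
\item Make the current game the reference game of levels $\ell,\dots,H$.
\item For $i=\max(\ell,1),\dots,H$, let $K_i$ be the actions of $K_{i-1}$ with current margin at most $\theta_i$, and extract $\Tab_i$ from $\Tab_{i-1}$.
\end{enumerate}
\end{algorithm}

\begin{algorithm}[Update after a new action]\label{alg:update}\hfill
\begin{enumerate}
\item Compute the margin of the new action with respect to the reference game of level $0$. If it exceeds $\theta_0$, report no change and go to step 5.
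\item Otherwise the action is \emph{retained}. Add it to every $K_\ell$, and extend $\Tab_0,\dots,\Tab_H$ in this order.
\item Apply Lemma \ref{lem:solve}(a) to $\Tab_H$.
\item Substitute the solution into $\Tab_{H-1},\dots,\Tab_0$ in this order, and report the equilibrium.
\item If $nm\ge(1+\delta_\ell/4)n_\ell m_\ell$ for some $\ell$, reset the smallest such level.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{as}, the following holds w.o.p., simultaneously for all schedules with at most $N$ actions. The method reports the exact value and both security strategies after every step. Up to and including the $n\times m$ game, it uses
\[
\bigl(nm+\min(n,m)^3\bigr)(\log N)^{O(1)}
\]
operations in total. Apart from resets, which take place after the answer is reported, each step uses $(n+m+\min(n,m)^2)(\log N)^{O(1)}$ operations.
\end{theorem}
\begin{proof}
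We assume the conclusions of Lemmas \ref{lem:reg} and \ref{lem:solve} and of Theorem \ref{thm:stable} for all sizes and all $\delta_\ell$ to which they apply. By Lemma \ref{lem:reg}(d) and the Chernoff bound, we may also assume the following for every $n_0\times m_0$ game with $k_0=\min(n_0,m_0)\ge4/\delta_0$. Among any $t$ consecutive later columns, $\lesssim tk_0/m_0+1$ have margin at most $\theta_0$, and likewise for rows. These are $N^{O(1)}$ events, and none refers to a schedule.

\emph{The bases agree outside $K_\ell$.} One arrival multiplies $nm$ by at most $1+1/k\le1+\delta_\ell/4$. By step 5, every game met up to the next reset of level $\ell$ has $nm\le(1+\delta_\ell)n_\ell m_\ell$. So it satisfies (\ref{eq:delta}) with $\delta=\delta_\ell$, relative to the reference game of that level.

Let $a\notin K_\ell$, and let $i\le\ell$ be the first level with $a\notin K_i$. The margin of $a$ with respect to the reference game of level $i$ exceeds $\theta_i$. By Theorem \ref{thm:stable}, its status has not changed since the last reset of level $i$, which also reset all deeper levels. Thus $B_\ell,\dots,B_{H+1}$ and the current optimal basis agree outside $K_\ell$. Moreover, no action outside $K_0$ is played during the phase. This justifies step 2 of Algorithm \ref{alg:reset} and steps 1 and 3 of Algorithm \ref{alg:update}.

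\emph{Extending the tables.} A new column $g$ gives the equation $w_{\rm new}=g^Tx-v$. Drop the rows outside $K_0$, which are nonbasic, and substitute $\Tab_0$ for the basic variables and $v$. The result is the new row of $\Tab_0$. Given the new row of $\Tab_\ell$, drop its terms outside $K_{\ell+1}$ and substitute $\Tab_{\ell+1}$. Since $B_{\ell+1}$ and $B_{\ell+2}$ agree outside $K_{\ell+1}$, the result is the new row of $\Tab_{\ell+1}$. A new action of player 1 is handled in the same way through (\ref{eq:dual}). Level $\ell$ costs $O(|K_\ell|^2)$ operations.

\emph{Substituting back.} Suppose the equilibrium is known on $K_{\ell+1}$. Outside $K_{\ell+1}$ we have $z_a=0$ for $a\notin B_{\ell+1}$ and $\pi_a=0$ for $a\in B_{\ell+1}$. So all variables on the right of (\ref{eq:primal}) and (\ref{eq:dual}) are known for the basis $B_{\ell+1}$. The table $\Tab_\ell$ then gives the equilibrium on $K_\ell$ in $O(|K_\ell|^2)$ operations. Since $K_0$ contains all played actions, the reported answer is correct.

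\emph{Cost of a phase.} During a phase $k$ varies by a factor of at most two. Between two resets of level $\ell$, the number of retained actions is $\lesssim k\delta_\ell$. Together with Lemma \ref{lem:reg}(b), this gives
\[
|K_\ell|\lesssim k\,2^{-\ell/3}\quad(0\le\ell\le H),\qquad\text{and so}\qquad|K_H|^3\lesssim k^2,
\]
because $2^H>k\delta_0/16\gtrsim k$. A retained action therefore costs $\lesssim k^2$ operations after it has been read, and a phase has $\lesssim k$ of them. Step 1 costs no more than a constant times the cost of reading.

Step 5 selects level $\ell\ge1$ only $O(2^\ell)$ times in a phase, since $nm$ grows by a factor of at least $1+\delta_\ell/4$ between selections. Each such reset costs $\lesssim|K_{\ell-1}|^3\lesssim k^32^{-\ell}$. The reset of level $0$ costs $\lesssim nm+k^3$. As $H=O(L)$, a phase costs $\lesssim nm+k^3$. There are $O(L/\delta_0)\lesssim1$ phases.

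\emph{Cost before the first phase.} Here $k<4/\delta_0\lesssim1$, and each change of equilibrium costs $\lesssim n+m$. It suffices to show that there are $\lesssim1$ changes. Only $O(1/\delta_0)$ arrivals belong to a player with fewer than $4/\delta_0$ actions. For the others, fix $n<4/\delta_0$ and use backwards analysis \cite{Se}. Condition on the unordered set of the first $m$ columns and on all later columns. Column $m$ is then played in the $n\times m$ game with probability at most $\min(1,n/m)$. So the number of such $m\le N$ is stochastically dominated by a sum of independent Bernoulli variables with total mean at most $n(1+L)$. It is $\lesssim1$ w.o.p. Summing over $n$, and arguing likewise for rows, completes the proof.
\end{proof}

\section{A Matching Lower Bound}\label{sec:lower}
We now consider any algorithm in the model of Section \ref{sec:model}, possibly randomized. Before each arrival it may fill a countable memory, free of charge, with arbitrary real functions of the payoffs seen so far. For example, it may store the table of every basis.

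\begin{theorem}\label{thm:lower}
Under Assumption \ref{as}, every such algorithm has the following properties.
\begin{enumerate}
\item[(a)] Almost surely the following holds. If a new action changes the equilibrium, the new supports have size $\kappa$, and the algorithm writes out the exact strategy of the player who added the action, then it uses at least $(\kappa-1)^2/2$ operations after the arrival.
\item[(b)] Fix a schedule ending at size $n\times m$, and let $N=n+m$. W.o.p.\ the algorithm either gives a wrong answer or uses $\Omega(nm+\min(n,m)^3)$ operations.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Condition on the algorithm's random choices, and say that the action is a column $g$. Fix possible new supports $S$ and $T_0\cup\{\text{new}\}$ of size $\kappa\ge2$. If they occur, the new strategy $y'$ satisfies
\begin{equation}\label{eq:lin}
y'_{T_0}/y'_{\rm new}=-A\,U^Tg_S,\qquad A=(U^TG_{ST_0})^{-1}.
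\end{equation}
For fixed $S,T_0$, the matrix $U^TG_{ST_0}$ is a square standard Gaussian matrix. So $A$ has a density on $\R^{(\kappa-1)^2}$.

A run with $t$ operations evaluates a straight-line program on $g$ and at most $2t$ stored numbers $\lambda\in\R^{2t}$, which include any old payoffs it reads. Fix such a program with $2t<(\kappa-1)^2$. Let $\Psi(g;\lambda)$ be the left side of (\ref{eq:lin}) as computed from its output. This is a semialgebraic partial function.

Consider the pairs $(\lambda,A_0)$ such that $\Psi(g;\lambda)=-A_0U^Tg_S$ for all $g$ in some open ball. They form a semialgebraic set. For fixed $\lambda$, different matrices $A_0$ need disjoint balls, so there are only countably many, and hence finitely many. The set of pairs therefore has dimension at most $2t$, and so does its projection to the coordinate $A_0$ \cite[Section 2.8]{BCR}. Almost surely $A$ is outside this projection, simultaneously for the countably many programs and supports.

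Fix such an old game and any content of the memory. For each program, each choice of memory cells and each pair of supports, the set of $g$ with $\Psi(g;\lambda)=-AU^Tg_S$ is semialgebraic and has empty interior. It is therefore null. There are countably many such choices, which proves (a).

(b) Receiving the payoffs costs $nm$. Let $k=\min(n,m)$. If $k^2\le N/2$, then $nm\ge kN/2\ge k^3$ and we are done. Otherwise Lemma \ref{lem:reg} applies from the first time both players have at least $k/2$ actions. At that time one of them has exactly $\lceil k/2\rceil$ actions. Consider that player's next $\lfloor k/2\rfloor$ arrivals. As long as Lemma \ref{lem:reg}(a,d) holds, the supports have size at least $0.2k$, and each of these arrivals changes the equilibrium with conditional probability at least $0.1$. By Azuma's inequality, w.o.p.\ at least $k/30$ of them do. By (a), each correct answer to one of these costs at least $(0.2k-1)^2/2$ operations.
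\end{proof}

\section{Conclusion and Future Work}\label{sec:end}
For Gaussian payoffs and unit-cost real arithmetic, maintaining the exact equilibrium while both action sets grow takes $nm+\min(n,m)^3$ operations, up to logarithmic factors and with high probability. We have not optimized the powers of the logarithm, and we make no claim about bit complexity or practical speed.

Two questions remain. The proofs use rotation invariance, so they do not cover the uniform integer payoffs simulated in \cite{LL}, or small perturbations of an arbitrary game. Also, the lower bound concerns the strategy of the player who adds the action. It leaves open whether the other player's strategy alone can be maintained faster.

\end{document}
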